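\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\clA}{\mathcal A}
\newcommand{\clD}{\mathcal D}
\newcommand{\clE}{\mathcal E}
\newcommand{\clJ}{\mathcal J}
\newcommand{\clL}{\mathcal L}
\newcommand{\clN}{\mathcal N}
\newcommand{\clR}{\mathcal R}
\newcommand{\clX}{\mathcal X}
\newcommand{\fkA}{\mathfrak A}
\newcommand{\bfA}{\mathbf A}
\newcommand{\bfB}{\mathbf B}
\newcommand{\bfr}{\mathbf r}
\newcommand{\bfPi}{\mathbf\Pi}
\newcommand{\bbR}{\mathbb R}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\Sig}{\varSigma}
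\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sharp estimates for ensemble tracking feedback]{Sharp suboptimality estimates for ensemble tracking feedback under uncertain parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tracking feedback of Guth, Kunisch, and Rodrigues, computed from a Riccati equation for a finite ensemble of training parameters, is analyzed. Its excess cost was known to be of first order in the largest distance between the training operators and the true one. For coercive parabolic operators, and for bounded perturbations of an arbitrary semigroup generator, the excess cost on a fixed time interval is shown to be of order $(\beta+\nu)^2$, uniformly in the ensemble size. Here $\beta$ is the bias and $\nu$ the variance of the training operators. For a stabilizable and detectable true system, the bound becomes $C(\beta+\Lambda(T)\nu)^2$, with $C$ independent of the horizon $T$, provided that $\beta+\Lambda(T)\nu$ is small. The factor $\Lambda(T)$ is explicit, and scalar examples show that the bound is sharp in $\beta$, $\nu$, and $T$. Finally, for fixed $T$ and shrinking ensembles, the feedback minimizes the leading term of the averaged excess cost among affine feedbacks that have bounded gains and are optimal in the limit for all initial times and states.
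\end{abstract}

\maketitle

\section{Introduction}
We consider linear systems whose free dynamics depends on an unknown parameter $\sigma\in\mathfrak S$,
\begin{equation}\label{eq:sys}
\dot y=\clA_\sigma y+Bu,\qquad y(0)=y_\circ,
\end{equation}
with state in a Hilbert space $H$ and control in a Hilbert space $U$. The state should follow a target $g$ up to a time $T>0$, and the performance is measured by
\begin{equation}\label{eq:J}
\clJ(y,u)\coloneqq\frac12\int_0^T\bigl(\|Q(y-g)\|_Y^2+\|u\|_U^2\bigr)\,\rmd t+\frac12\|P(y(T)-g(T))\|_Z^2 .
\end{equation}
The operators $B$, $Q$, and $P$ are bounded and do not depend on $\sigma$.

Guth, Kunisch, and Rodrigues~\cite{GKR} proposed a feedback for~\eqref{eq:sys} that uses only a set of training parameters $\Sig=(\sigma_i)_{i=1}^N$. One solves the Riccati equation for the $N$ training systems driven by a common input, and inserts the measured state into all $N$ arguments of the resulting law. Let $\clR_{\Sig,\sigma}$ be the \emph{excess cost} of this feedback, that is, its cost minus the optimal cost for known $\sigma$. The main estimate of that paper~\cite[Cor.~3.5]{GKR} is
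\begin{equation}\label{eq:old}
\clR_{\Sig,\sigma}\le C_1\max_i\|\clA_{\sigma_i}-\clA_\sigma\|_{\clL(V,V')}+C_2\max_i\|\clA_{\sigma_i}-\clA_\sigma\|_{\clL(\clD_\clA,H)}.
\end{equation}
It concerns coercive parabolic operators on a Gelfand triple $V\subset H\subset V'$ which, together with their adjoints, have a common domain $\clD_\clA$. It needs regular $y_\circ$ and $g$, and the dependence of the constants on $N$ and $T$ is left implicit.

We show that the excess cost is governed by the bias and the variance of the ensemble,
\begin{equation}\label{eq:betanu}
\beta\coloneqq\|\bar\clA-\clA_\sigma\|_{\clL(V,V')},\qquad
\nu\coloneqq\frac1N\sum_{i=1}^N\|\clA_{\sigma_i}-\bar\clA\|_{\clL(V,V')}^2,\qquad
\bar\clA\coloneqq\frac1N\sum_{i=1}^N\clA_{\sigma_i}.
\end{equation}
Let the operators be uniformly coercive, or let $V=H$ and let them be uniformly bounded perturbations of one semigroup generator. For fixed $T$, all $y_\circ\in H$, and all continuous $g$, we prove that
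\begin{equation}\label{eq:new1}
\clR_{\Sig,\sigma}\le C_T\min\{1,\beta+\nu\}^2\,\clN^2,\qquad
\clN^2\coloneqq\|y_\circ\|_H^2+\int_0^T\|Qg\|_Y^2\,\rmd t+\|Pg(T)\|_Z^2,
\end{equation}
with $C_T$ independent of $N$. Thus the first term in~\eqref{eq:old} can be squared, while the second term and the common domain are not needed. If $\bar\clA=\clA_\sigma$, the excess cost is of fourth order in the radius of the ensemble.

We also determine the role of the horizon. Suppose in addition that the true system is stabilizable and detectable, and that the training semigroups are bounded by $M\rme^{\omega t}$. Put
\begin{equation}\label{eq:Lambda}
\delta\coloneqq\beta+\Lambda(T)\,\nu,\qquad
\Lambda(T)\coloneqq\begin{cases}1&\text{if }\omega<0,\\(1+T)^2&\text{if }\omega=0,\\ \rme^{2\omega T}&\text{if }\omega>0.\end{cases}
\end{equation}
Then there are $c,C>0$, independent of $N$ and $T$, such that
\begin{equation}\label{eq:new2}
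\clR_{\Sig,\sigma}\le C\delta^2\clN^2\qquad\text{whenever}\quad\delta\le c.
\end{equation}
For each $\omega$, scalar examples attain both terms of this bound, up to a constant, for all $T\ge1$ and all small $\delta$.

\subsection{Related literature}
The ensemble feedback was introduced for the stabilization of finite-dimensional systems in~\cite{GKR2} and extended to tracking in~\cite{GKR}. We are not aware of an improvement of~\eqref{eq:old} for this feedback.

For $N=1$ the construction is certainty equivalence. A quadratic excess cost is then known for discrete-time regulators, see~\cite{MTR} for matrices and~\cite{PSAB} for bounded operators in Hilbert spaces. For parabolic systems, Guth, Kritzer, and Kunisch~\cite{GKK} prove that the optimality system is uniformly invertible on a fixed horizon and that the optimal feedback is analytic in the parameters. They study the mean of the individual optimal feedbacks, which is a different control law. In their setting, the fixed-horizon quadratic estimate for $N=1$ follows readily from their analysis, and we do not regard that special case as new. Our contribution concerns genuine ensembles: the term $\Lambda(T)\nu$, its sharpness, and the optimality result in Section~\ref{S:opt}.

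The convergence of averaged linear quadratic problems, as the distribution of the system matrix concentrates, is studied in~\cite{PPF}. A fourth-order excess cost appears, for a different problem, in the analysis of nominal predictive control under small noise~\cite{MBLD}. In~\cite{BIGKV} a feedback shared by all realizations is computed by direct minimization of the averaged cost. Section~\ref{S:opt} compares the ensemble feedback with affine competitors for an objective of this kind.

Two tools are borrowed. The weighted, horizon-uniform estimate in Lemma~\ref{L:kkt} is a variant of results from turnpike theory due to Breiten and Pfeiffer~\cite{BP} and to Gr\"une, Schaller, and Schiela~\cite{GSS}. The splitting of a state into mean and fluctuation is familiar from mean-field linear quadratic control~\cite{Yong}.

\subsection{Contents and notation}
Section~\ref{S:fb} describes the setting and the feedback. Section~\ref{S:cost} contains the estimates~\eqref{eq:new2} and~\eqref{eq:new1}; see Theorem~\ref{T:main} and Corollary~\ref{C:fixed}. It also contains a quadratic estimate for unbounded perturbations of general generators, for regular data and $P=0$; see Theorem~\ref{T:hyp}. Other affine feedbacks are considered in Section~\ref{S:opt}. Lower bounds and examples are given in Section~\ref{S:ex}. Statement numbers in~\cite{GKR} refer to its arXiv version.

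All Hilbert spaces are real and separable, and $X_T\coloneqq L^2(0,T;X)$. We write $\clA_i\coloneqq\clA_{\sigma_i}$. A bar denotes the mean over $i$, for instance $\bar p=\frac1N\sum_ip_i$ and $\overline{E\xi}=\frac1N\sum_iE_i\xi_i$. The linear part of an affine map $F(t,\cdot)$ is denoted by $F^{[1]}(t)$. The positive constants $c$ and $C$ may change from line to line.

\section{Ensemble feedback for tracking}\label{S:fb}
Let $B\in\clL(U,H)$, $Q\in\clL(H,Y)$, $P\in\clL(H,Z)$, $y_\circ\in H$, and $g\in\mathcal C([0,T];H)$. Let $V$ be a Hilbert space, continuously and densely embedded in $H=H'$.

\subsection{Admissible operators}
\begin{assumption}\label{A:class}
All operators $\clA_\sigma$ belong to a set $\fkA$ of one of the following two types.
\begin{itemize}
\item[(P)] For some $\rho\in\bbR$ and $\theta>0$, the set $\fkA$ consists of all $\clA\in\clL(V,V')$ such that $\langle\clA z,z\rangle\le\rho\|z\|_H^2-\theta\|z\|_V^2$ for all $z\in V$.
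\item[(S)] We have $V=H$ and $\fkA=\{\clA_\circ+D\mid\|D\|_{\clL(H)}\le\rho\}$, where $\clA_\circ$ generates a $\mathcal C_0$-semigroup on $H$.
\end{itemize}
\end{assumption}

In both cases $\fkA$ is convex, and the difference of two of its elements belongs to $\clL(V,V')$. No structure of $\mathfrak S$ is used, so any element of $\fkA$ may serve as a parameter. By the \emph{structural data} we mean $\rho$, the norms of $B$, $Q$, $P$, and either $\theta$ and the norm of the embedding $V\subset H$, or a bound for $\sup_{s\le1}\|\rme^{s\clA_\circ}\|_{\clL(H)}$.

Solutions are variational in case (P) and mild in case (S). We use the following standard facts~\cite[Part~II]{BDDM}. Let $\clA\in\fkA$, let $I=[r,s]$, and let $D\colon I\to\clL(H)$ be strongly measurable and bounded. For $f\in L^2(I;V')$ and given $y(r)\in H$, the equation $\dot y=(\clA+D)y+f$ has a unique solution, and
\begin{equation}\label{eq:local}
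\|y\|_{\mathcal C(I;H)}+\|y\|_{L^2(I;V)}\le C\bigl(\|y(r)\|_H+\|f\|_{L^2(I;V')}\bigr).
\end{equation}
Here $C$ depends only on the structural data and on upper bounds for $\|D\|$ and $s-r$. The same holds backward in time for $-\dot p=(\clA+D)^*p+h$, and
\begin{equation}\label{eq:dual}
\langle p(s),y(s)\rangle-\langle p(r),y(r)\rangle=\int_r^s\bigl(\langle f,p\rangle-\langle h,y\rangle\bigr)\,\rmd t .
\end{equation}

\subsection{The feedback}\label{sS:fb}
Given $(t,z)\in[0,T)\times H$, drive the $N$ training systems from $y_i(t)=z$ by one input $u$, and minimize the mean of the $N$ costs~\eqref{eq:J}, taken over $[t,T]$. Let $\clJ^*_\Sig(t,z)$ be the minimal value. The minimizer is $u=-B^*\bar p$, where $(y_i,p_i)_{i=1}^N$ is the unique solution of
\begin{equation}\label{eq:os}
\begin{aligned}
\dot y_i&=\clA_iy_i-BB^*\bar p,& y_i(t)&=z,\\
-\dot p_i&=\clA_i^*p_i+Q^*Q(y_i-g),\qquad& p_i(T)&=P^*P(y_i(T)-g(T)).
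\end{aligned}
\end{equation}

We recall the Riccati synthesis of this control; see~\cite[Part~IV, Ch.~1]{BDDM} and~\cite[Ch.~4]{CP}. Put $\clE z\coloneqq(z,\dots,z)\in H^N$, $\bfA_\Sig\coloneqq\operatorname{diag}(\clA_i)$, and $\bfB\coloneqq\clE B$, and let $Q_\rme$, $P_\rme$ act componentwise. Let $\bfPi_\Sig$ and $\bfr$ be the mild solutions of
\begin{align*}
\dot\bfPi_\Sig&=\bfPi_\Sig\bfA_\Sig+\bfA_\Sig^*\bfPi_\Sig-\bfPi_\Sig\bfB\bfB^*\bfPi_\Sig+\tfrac1NQ_\rme^*Q_\rme,&\bfPi_\Sig(0)&=\tfrac1NP_\rme^*P_\rme,\\
-\dot\bfr&=\bigl(\bfA_\Sig^*-\bfPi_\Sig(T-\cdot)\bfB\bfB^*\bigr)\bfr-\tfrac1N\clE Q^*Qg,&\bfr(T)&=-\tfrac1N\clE P^*Pg(T).
\end{align*}
Then $\frac1N(p_i(s))_i=\bfPi_\Sig(T-s)(y_i(s))_i+\bfr(s)$ for $s\in[t,T]$. Hence the \emph{ensemble feedback}
\begin{equation}\label{eq:F}
F_\Sig(t,z)\coloneqq-\bfB^*\bigl(\bfPi_\Sig(T-t)\clE z+\bfr(t)\bigr)=-B^*\bar p(t)
\end{equation}
is the initial value of the optimal control for the data $(t,z)$. It is affine in $z$ and continuous in $t$. By~\cite[Thm.~2.1]{GKR} on $[t,T]$, the same initial value equals $K_\Sig(t,z-g(t))$, where $K_\Sig$ is the law~\cite[(2.11)]{GKR}. So the two feedbacks coincide whenever the latter is defined.

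\subsection{The excess cost}
For the ensemble consisting of $\sigma$ alone we write $F_\sigma$ and $\clJ_\sigma^*$. We denote the corresponding optimal state, adjoint state, and control for the data $(0,y_\circ)$ by $y_\sigma$, $p_\sigma$, and $u_\sigma$. Let $y_{\Sig,\sigma}$ solve~\eqref{eq:sys} with the input $u_{\Sig,\sigma}\coloneqq F_\Sig(\cdot,y_{\Sig,\sigma})$. Then
\[
\clR_{\Sig,\sigma}\coloneqq\clJ(y_{\Sig,\sigma},u_{\Sig,\sigma})-\clJ(y_\sigma,u_\sigma)\ge0 .
\]
For any solution $(y,u)$ of~\eqref{eq:sys}, with $\tilde y\coloneqq y-y_\sigma$ and $\tilde u\coloneqq u-u_\sigma$, we have
\begin{equation}\label{eq:square}
2\clJ(y,u)-2\clJ(y_\sigma,u_\sigma)=\|\tilde u\|_{U_T}^2+\|Q\tilde y\|_{Y_T}^2+\|P\tilde y(T)\|_Z^2=\|u-F_\sigma(\cdot,y)\|_{U_T}^2 .
\end{equation}
The first equality holds because $u_\sigma$ minimizes a quadratic functional. The second is the classical completion of squares~\cite[Part~IV, Ch.~1]{BDDM} for the pair $(\tilde y,\tilde u)$, since $\tilde y(0)=0$ and $\tilde u-F_\sigma^{[1]}\tilde y=u-F_\sigma(\cdot,y)$.

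\section{Estimates for controls and costs}\label{S:cost}
The next assumption serves to follow the dependence on the horizon.

\begin{assumption}\label{A:growth}
There are $M\ge1$, $\lambda>0$, and $\omega\in\bbR$ with the following properties.
\begin{itemize}
\item[(a)] We have $\|\rme^{s\clA_i}\|_{\clL(H)}\le M\rme^{\omega s}$ for $s\in[0,T]$ and $1\le i\le N$.
\item[(b)] There are $K\in\clL(H,U)$ and $L\in\clL(Y,H)$, of norm at most $M$, such that the semigroups generated by $\clA_\sigma+BK$ and $\clA_\sigma+LQ$ are bounded by $M\rme^{-\lambda s}$ for $s\in[0,T]$.
\end{itemize}
\end{assumption}

If $(\clA_\sigma,B)$ is exponentially stabilizable and $(\clA_\sigma,Q)$ is exponentially detectable, then (b) holds with constants independent of $T$. For fixed $T$, Assumption~\ref{A:growth} is no restriction. Indeed, by~\eqref{eq:local} it holds with
\begin{equation}\label{eq:trivial}
K=0,\quad L=0,\quad\lambda=1,\quad\omega=-1,\quad M=M(T).
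\end{equation}
Up to and including Theorem~\ref{T:main}, Assumptions~\ref{A:class} and~\ref{A:growth} are in force, and \emph{all constants depend only on the structural data and on $M$, $\lambda$, $\omega$}.

\subsection{Weighted estimates for a single system}
Fix $t\in[0,T)$. Let $n\coloneqq\lceil T-t\rceil$ and $I_k\coloneqq[t+k,t+k+1]\cap[t,T]$ for $0\le k<n$. On $\clX\coloneqq\mathcal C([t,T];H)\cap L^2(t,T;V)$ we use
\[
|y|_k^2\coloneqq\|y\|_{\mathcal C(I_k;H)}^2+\|y\|_{L^2(I_k;V)}^2,\qquad\|y\|_\clX^2\coloneqq\sum_k|y|_k^2,\qquad\|(y,p)\|_\clX\coloneqq\|y\|_\clX+\|p\|_\clX.
\]
For forcing terms we put $|f|_{k,*}\coloneqq\|f\|_{L^2(I_k;V')}$ and $\|f\|_*\coloneqq\|f\|_{L^2(t,T;V')}$. For an $N$-tuple $\xi=(\xi_i)_i$, the symbols $|\xi|_k$ and $\|\xi\|_\clX$ denote the quadratic means over $i$.

\begin{lemma}\label{L:block}
Let $(A,\gamma)$ be one of the pairs $(\clA_i,\omega)$, $(\clA_\sigma+BK,-\lambda)$, $(\clA_\sigma+LQ,-\lambda)$. If $\dot y=Ay+f$ and $-\dot p=A^*p+h$ on $[t,T]$, then
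\begin{align*}
|y|_k&\le C\Bigl(\rme^{\gamma k}\|y(t)\|_H+\sum_{j\le k}\rme^{\gamma(k-j)}|f|_{j,*}\Bigr),\\
|p|_k&\le C\Bigl(\rme^{\gamma(n-1-k)}\|p(T)\|_H+\sum_{j\ge k}\rme^{\gamma(j-k)}|h|_{j,*}\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
We argue by superposition. The solution with zero initial value and forcing $f1_{I_j}$ vanishes before $I_j$, and on $I_j$ it is bounded by $C|f|_{j,*}$, by~\eqref{eq:local}. Afterwards it evolves freely, so for $k>j$ its norm at time $t+k$ is at most $CM\rme^{\gamma(k-j-1)}|f|_{j,*}$. Now apply~\eqref{eq:local} on $I_k$. The initial value is treated like a forcing on $I_0$. The argument for $p$ is the same, with time reversed.
\end{proof}

We shall use the weights
\begin{equation}\label{eq:w}
w(s)=w_t(s)\coloneqq\rme^{-\mu(s-t)}+\eta,\qquad(1+T)^{-1/2}\le\eta\le1,
\end{equation}
where $\mu\in(0,\frac12]$ is fixed in the next lemma, with $\mu\le|\omega|/2$ if $\omega\ne0$. Note that $w\le2$ and $|\dot w|\le\mu w$. With $w_{(k)}\coloneqq w(t+k)$, we have $w_{(k)}\le\rme^{\mu|k-j|}w_{(j)}$, and $\|wy\|_\clX^2$ is equivalent to $\sum_kw_{(k)}^2|y|_k^2$, with absolute constants. The choice $\eta=1$ gives unweighted estimates.

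\begin{lemma}\label{L:kkt}
The constant $\mu$ can be chosen such that every solution $(y,p)\in\clX^2$ of
\begin{equation}\label{eq:kkt}
\begin{aligned}
\dot y&=\clA_\sigma y-BB^*p+f,&y(t)&=z,\\
-\dot p&=\clA_\sigma^*p+Q^*Qy+h,\qquad&p(T)&=P^*Py(T)+\zeta,
\end{aligned}
\end{equation}
satisfies, for all weights~\eqref{eq:w},
\[
\|w(y,p)\|_\clX\le C\bigl(\|z\|_H+w(T)\|\zeta\|_H+\|wf\|_*+\|wh\|_*\bigr).
\]
\end{lemma}
\begin{proof}
We first prove the estimate without weight. Put
\begin{align*}
d&\coloneqq\|z\|_H+\|\zeta\|_H+\|f\|_*+\|h\|_*,\\
m^2&\coloneqq\|B^*p\|_{L^2(t,T;U)}^2+\|Qy\|_{L^2(t,T;Y)}^2+\|Py(T)\|_Z^2 .
\end{align*}
Write the equations as
\[
\dot y=(\clA_\sigma+LQ)y-LQy-BB^*p+f,\qquad-\dot p=(\clA_\sigma+BK)^*p-K^*B^*p+Q^*Qy+h.
\]
Lemma~\ref{L:block} and Young's convolution inequality give $\|(y,p)\|_\clX\le C(m+d)$. By~\eqref{eq:dual},
\[
m^2=\langle p(t),z\rangle-\langle\zeta,y(T)\rangle+\int_t^T\bigl(\langle f,p\rangle-\langle h,y\rangle\bigr)\,\rmd s\le d\,\|(y,p)\|_\clX\le Cd(m+d).
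\]
Thus $m\le Cd$, and $\|(y,p)\|_\clX\le Cd$.

The pair $(wy,wp)$ solves~\eqref{eq:kkt} with the data $w(t)z$, $w(T)\zeta$, $wf+\dot wy$, and $wh-\dot wp$. The two terms containing $\dot w$ contribute at most $C\mu\|w(y,p)\|_\clX$, with $C$ independent of $\mu$. They are absorbed for small $\mu$.
\end{proof}

\subsection{Mean and fluctuations of the ensemble}
Put $D\coloneqq\bar\clA-\clA_\sigma$ and $E_i\coloneqq\clA_i-\bar\clA$, so that $\sum_iE_i=0$. For a given pair $(y,p)\in\clX^2$, consider the system
\begin{equation}\label{eq:fl}
\begin{aligned}
\dot\xi_i&=\clA_i\xi_i+E_iy-\overline{E\xi},&\xi_i(t)&=0,\\
-\dot\pi_i&=\clA_i^*\pi_i+E_i^*p-\overline{E^*\pi}+Q^*Q\xi_i,\qquad&\pi_i(T)&=P^*P\xi_i(T),
\end{aligned}
\end{equation}
and the functions
\begin{equation}\label{eq:fh}
f\coloneqq Dy+\overline{E\xi},\qquad h\coloneqq D^*p+\overline{E^*\pi}.
\end{equation}
These will be the forcing terms felt by the mean of~\eqref{eq:os}. The next lemma is the source of the term $\Lambda(T)\nu$.

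\begin{lemma}\label{L:fl}
There is $c>0$ such that, if $\delta\le c$ and $\xi,\pi\in\clX^N$ solve~\eqref{eq:fl}, then, for all weights~\eqref{eq:w},
\[
\|wf\|_*+\|wh\|_*\le C\delta\,\|w(y,p)\|_\clX .
\]
\end{lemma}
\begin{proof}
Let $m\coloneqq\|w(y,p)\|_\clX$. By the Cauchy--Schwarz inequality, $\|\overline{E\xi}\|_{V'}^2\le\frac\nu N\sum_i\|\xi_i\|_V^2$ at almost every time, and the same holds for $\overline{E^*\pi}$. Hence it suffices to prove
\begin{equation}\label{eq:flgoal}
\|w\xi\|_\clX+\|w\pi\|_\clX\le C\Lambda(T)\sqrt\nu\,m .
\end{equation}
Apply Lemma~\ref{L:block} to each equation in~\eqref{eq:fl} and take quadratic means over $i$. Minkowski's inequality gives
\begin{equation}\label{eq:flblock}
\begin{aligned}
|\xi|_k&\le C\sqrt\nu\sum_{j\le k}\rme^{\omega(k-j)}\bigl(|y|_j+|\xi|_j\bigr),\\
|\pi|_k&\le C\sum_{j\ge k}\rme^{\omega(j-k)}\bigl(\sqrt\nu\,|p|_j+\sqrt\nu\,|\pi|_j+|\xi|_j\bigr).
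\end{aligned}
\end{equation}
The terminal value of $\pi$ is covered by the term $|\xi|_{n-1}$.

\emph{The case $\omega<0$.} We have $w_{(k)}\rme^{\omega|k-j|}\le w_{(j)}\rme^{\omega|k-j|/2}$. By Young's inequality,
\[
\|w\xi\|_\clX\le C\sqrt\nu\,(m+\|w\xi\|_\clX),\qquad\|w\pi\|_\clX\le C\sqrt\nu\,(m+\|w\pi\|_\clX)+C\|w\xi\|_\clX .
\]
Since $\nu\le\delta\le c$, this yields~\eqref{eq:flgoal} for small $c$.

For $\omega\ge0$ we introduce
\[
\alpha_1\coloneqq\max_k\rme^{-\omega k}|\xi|_k,\qquad\alpha_2\coloneqq\max_k\rme^{\omega k}|\pi|_k .
\]
In the resulting bounds for $\alpha_1$ and $\alpha_2$, the terms $\sqrt\nu\,|\xi|_j$ and $\sqrt\nu\,|\pi|_j$ in~\eqref{eq:flblock} contribute at most $Cn\sqrt\nu\,\alpha_1$ and $Cn\sqrt\nu\,\alpha_2$, respectively. Because $n^2\nu\le(1+T)^2\nu\le C\delta$, they are absorbed for small $c$. Therefore
\begin{equation}\label{eq:alpha}
\alpha_1\le C\sqrt\nu\sum_{j<n}\rme^{-\omega j}|y|_j,\qquad
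\alpha_2\le C\sqrt\nu\sum_{j<n}\rme^{\omega j}|p|_j+C\alpha_1\sum_{j<n}\rme^{2\omega j}.
\end{equation}

\emph{The case $\omega>0$.} Here $1/w_{(j)}\le\rme^{\omega j/2}$, so~\eqref{eq:alpha} gives $\alpha_1\le C\sqrt\nu\,m$ and $\alpha_2\le C\sqrt\nu\,\rme^{2\omega n}m$. From $w\le2$ we obtain $\|w\xi\|_\clX\le C\rme^{\omega n}\alpha_1$ and $\|w\pi\|_\clX\le C\alpha_2$. This proves~\eqref{eq:flgoal}, because $n\le T+1$.

\emph{The case $\omega=0$.} From $w\ge\eta$ we obtain $\sum_j(|y|_j+|p|_j)\le C\sqrt n\,m/\eta$. Thus $\alpha_1+\alpha_2\le C\sqrt\nu\,n^{3/2}m/\eta$. Moreover, $(\sum_kw_{(k)}^2)^{1/2}\le C(1+\eta\sqrt n)$. Hence
\[
\|w\xi\|_\clX+\|w\pi\|_\clX\le C\sqrt\nu\,\bigl(n^{3/2}/\eta+n^2\bigr)m\le C\sqrt\nu\,(1+T)^2m,
\]
where the last step uses the lower bound for $\eta$ in~\eqref{eq:w}.
\end{proof}

\begin{lemma}\label{L:mean}
Let $(y_i,p_i)_i$ solve~\eqref{eq:os}, and let $(y,p)$ solve the same system for the single parameter $\sigma$. For a weight~\eqref{eq:w}, put
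\[
\gamma_w(t)\coloneqq\|w_tQg\|_{L^2(t,T;Y)}+w_t(T)\|Pg(T)\|_Z .
\]
Then $\|w(y,p)\|_\clX\le C(\|z\|_H+\gamma_w(t))$. There is $c>0$ such that, if $\delta\le c$, then
\begin{equation}\label{eq:mean}
\|w(\bar y-y,\bar p-p)\|_\clX\le C\delta\bigl(\|z\|_H+\gamma_w(t)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{L:kkt} with $f=0$, $h=-Q^*Qg$, and $\zeta=-P^*Pg(T)$.

Put $\xi_i\coloneqq y_i-\bar y$ and $\pi_i\coloneqq p_i-\bar p$. Since $\sum_iE_i=0$ and $\sum_i\xi_i=\sum_i\pi_i=0$, averaging~\eqref{eq:os} gives
\[
\dot{\bar y}=\bar\clA\bar y+\overline{E\xi}-BB^*\bar p,\qquad-\dot{\bar p}=\bar\clA^*\bar p+\overline{E^*\pi}+Q^*Q(\bar y-g).
\]
Subtract these equations from~\eqref{eq:os}. The control and the target cancel, and $(\xi,\pi)$ solves~\eqref{eq:fl} for the pair $(\bar y,\bar p)$. Moreover, $(\bar y-y,\bar p-p)$ solves~\eqref{eq:kkt} with zero initial value, $\zeta=0$, and the functions $f,h$ that~\eqref{eq:fh} associates with $(\bar y,\bar p)$. In case (S) these manipulations involve only bounded perturbations of $\clA_\circ$, so they are valid for mild solutions. By Lemmas~\ref{L:kkt} and~\ref{L:fl},
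\[
\|w(\bar y-y,\bar p-p)\|_\clX\le C\delta\|w(y,p)\|_\clX+C\delta\|w(\bar y-y,\bar p-p)\|_\clX .
\]
The last term is absorbed for small $c$.
\end{proof}

\subsection{Cost of the ensemble feedback}
\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:class} and~\ref{A:growth} hold, and let $\clN$ and $\delta=\beta+\Lambda(T)\nu$ be as in~\eqref{eq:new1} and~\eqref{eq:Lambda}. There are $c,C>0$, depending only on the structural data and on $M$, $\lambda$, $\omega$, such that $\delta\le c$ implies
\begin{align}
0\le\clR_{\Sig,\sigma}&\le C\delta^2\clN^2,\label{eq:main1}\\
\|y_{\Sig,\sigma}(t)-y_\sigma(t)\|_H+\|u_{\Sig,\sigma}(t)-u_\sigma(t)\|_U&\le C\delta\clN\quad\text{for all }t\in[0,T],\label{eq:main2}\\
\bigl|\clJ(y_{\Sig,\sigma},u_{\Sig,\sigma})-\clJ_\Sig^*(0,y_\circ)\bigr|&\le C\delta\clN^2 .\label{eq:main3}
\end{align}
\end{theorem}
\begin{proof}
Take $\eta=(1+T)^{-1/2}$ in~\eqref{eq:w}. Then $\int_0^sw_t(s)^2\,\rmd t\le\mu^{-1}+2$ for all $s\le T$. By Fubini's theorem, and since $w\le2$,
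\begin{equation}\label{eq:gamma}
\|\gamma_w\|_{L^2(0,T)}+\|\gamma_w\|_{L^\infty(0,T)}\le C\clN .
\end{equation}
We have $w_t(t)\ge1$. So~\eqref{eq:F} and Lemma~\ref{L:mean} give
\begin{equation}\label{eq:Fdiff}
\|F_\Sig(t,z)-F_\sigma(t,z)\|_U\le C\delta\bigl(\|z\|_H+\gamma_w(t)\bigr),\qquad\|F_\sigma^{[1]}(t)\|_{\clL(H,U)}\le C.
\end{equation}
For the second bound we used the lemma with $g=0$.

From now on $\clX$ refers to the interval $[0,T]$. Put
\[
\tilde y\coloneqq y_{\Sig,\sigma}-y_\sigma,\qquad\tilde u\coloneqq u_{\Sig,\sigma}-u_\sigma,\qquad e\coloneqq(F_\Sig-F_\sigma)(\cdot,y_{\Sig,\sigma}).
\]
By~\eqref{eq:square}, we have $2\clR_{\Sig,\sigma}=\|e\|_{U_T}^2\ge\|\tilde u\|_{U_T}^2+\|Q\tilde y\|_{Y_T}^2$. Since $\dot{\tilde y}=(\clA_\sigma+LQ)\tilde y-LQ\tilde y+B\tilde u$ and $\tilde y(0)=0$, Lemma~\ref{L:block} yields
\begin{equation}\label{eq:ytilde}
\|\tilde y\|_\clX\le C\|e\|_{U_T}.
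\end{equation}
Lemma~\ref{L:mean} with $\eta=1$ gives $\|y_\sigma\|_\clX\le C\clN$. Together with~\eqref{eq:gamma} and~\eqref{eq:Fdiff}, we find
\[
\|e\|_{U_T}\le C\delta\bigl(\|y_\sigma\|_{H_T}+\|\tilde y\|_{H_T}+\clN\bigr)\le C\delta\clN+C\delta\|e\|_{U_T}.
\]
For small $c$ it follows that $\|e\|_{U_T}\le C\delta\clN$, which is~\eqref{eq:main1}.

The state estimate in~\eqref{eq:main2} follows from~\eqref{eq:ytilde}. The control estimate follows from $\tilde u=e+F_\sigma^{[1]}\tilde y$, \eqref{eq:gamma}, and~\eqref{eq:Fdiff}.

Finally, apply~\eqref{eq:dual} to each pair $(y_i,p_i)$ in~\eqref{eq:os}, with $(t,z)=(0,y_\circ)$, and average. This gives
\[
2\clJ_\Sig^*(0,y_\circ)=\langle\bar p(0),y_\circ\rangle-\langle Q(\bar y-g),Qg\rangle_{Y_T}-\langle P(\bar y(T)-g(T)),Pg(T)\rangle_Z .
\]
The same formula holds for $\clJ_\sigma^*$ with $(y_\sigma,p_\sigma)$. Hence~\eqref{eq:mean} with $\eta=1$ implies $|\clJ_\Sig^*(0,y_\circ)-\clJ_\sigma^*(0,y_\circ)|\le C\delta\clN^2$. Together with~\eqref{eq:main1}, this proves~\eqref{eq:main3}.
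\end{proof}

On a fixed horizon, neither smallness nor stabilizability is needed.

\begin{corollary}\label{C:fixed}
Let Assumption~\ref{A:class} hold. For all $\Sig$ and $\sigma$, the estimates~\eqref{eq:main1}--\eqref{eq:main3} hold with $\min\{1,\beta+\nu\}$ in place of $\delta$, and with a constant that depends only on $T$ and the structural data.
\end{corollary}
\begin{proof}
With the choice~\eqref{eq:trivial} we have $\delta=\beta+\nu$, and Theorem~\ref{T:main} covers the case $\delta\le c$. For $\delta>c$ it suffices to prove the three estimates without the factor $\delta$. Comparison with the zero control gives $\clJ_\Sig^*(t,z)\le C(\|z\|_H+\clN)^2$. By~\eqref{eq:local} for the adjoint equations in~\eqref{eq:os}, we have $\|\bar p(t)\|_H^2\le C\clJ_\Sig^*(t,z)$. Thus $\|F_\Sig(t,z)\|_U\le C(\|z\|_H+\clN)$, and the same bound holds for $F_\sigma$. By~\eqref{eq:local} again, the closed-loop states and controls are bounded by $C\clN$, uniformly in time. So all costs involved are bounded by $C\clN^2$.
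\end{proof}

\subsection{Unbounded perturbations without smoothing}
Assumption~\ref{A:class} excludes, for instance, an uncertain wave speed. For regular data and $P=0$, a quadratic estimate still holds, now in graph norms. Note that Section~\ref{sS:fb} and~\eqref{eq:square} apply to arbitrary generators.

\begin{theorem}\label{T:hyp}
Let $\clA_\sigma,\clA_1,\dots,\clA_N$ generate $\mathcal C_0$-semigroups on $H$, bounded by $M\rme^{\omega s}$ for $s\ge0$. Suppose that $\clD(\clA_\sigma)\subset\clD(\clA_i)$ and $\clD(\clA_\sigma^*)\subset\clD(\clA_i^*)$ for all $i$, and put
\[
d^2\coloneqq\frac1N\sum_{i=1}^N\Bigl(\|\clA_i-\clA_\sigma\|_{\clL(\clD(\clA_\sigma),H)}^2+\|\clA_i^*-\clA_\sigma^*\|_{\clL(\clD(\clA_\sigma^*),H)}^2\Bigr).
\]
Let $P=0$, $y_\circ\in\clD(\clA_\sigma)$, and $g\in W^{1,2}(0,T;H)$. Then
\[
\clR_{\Sig,\sigma}\le Cd^2\clN_1^2,\qquad\clN_1\coloneqq\|y_\circ\|_{\clD(\clA_\sigma)}+\|g\|_{W^{1,2}(0,T;H)},
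\]
where $C$ depends only on $T$, $M$, $\omega$, $\|B\|$, and $\|Q\|$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{L:kkt} without weight, in case (S) with $\rho=0$ and with~\eqref{eq:trivial}. Applied to $\clA_\sigma$, it bounds $y_\sigma$ and $p_\sigma$ by $C\clN_1$, uniformly in time. For $0<r<T$, the pair $(y_\sigma(\cdot+r)-y_\sigma,\,p_\sigma(\cdot+r)-p_\sigma)$ solves~\eqref{eq:kkt} on $[0,T-r]$ with
\[
z=y_\sigma(r)-y_\circ,\qquad\zeta=-p_\sigma(T-r),\qquad f=0,\qquad h=-Q^*Q\bigl(g(\cdot+r)-g\bigr).
\]
By the variation of constants formula, $y_\circ\in\clD(\clA_\sigma)$, and $p_\sigma(T)=0$, these data have norm at most $Cr\clN_1$. Hence $y_\sigma$ and $p_\sigma$ are Lipschitz continuous with constant $C\clN_1$. They are therefore differentiable almost everywhere and are strong solutions, and
\[
\|y_\sigma\|_{L^\infty(0,T;\clD(\clA_\sigma))}+\|p_\sigma\|_{L^\infty(0,T;\clD(\clA_\sigma^*))}\le C\clN_1 .
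\]

Next, equip $H^N$ and $Y^N$ with their inner products divided by $N$. Then $\bfB$ and $Q_\rme$ have the same norms as $B$ and $Q$, and the adjoint of $\bfB$ maps $(p_i)_i$ to $B^*\bar p$. So Lemma~\ref{L:kkt} applies to $(\bfA_\Sig,\bfB,Q_\rme)$, with a constant independent of $N$. In particular, $\|F_\Sig^{[1]}(t)\|\le C$.

Let $(y_i,p_i)_i$ solve~\eqref{eq:os} with $z=y_\sigma(t)$. The differences $(y_i-y_\sigma,p_i-p_\sigma)_i$ solve the extended version of~\eqref{eq:kkt}, with zero initial and terminal data and with
\[
f_i=(\clA_i-\clA_\sigma)y_\sigma,\qquad h_i=(\clA_i^*-\clA_\sigma^*)p_\sigma .
\]
Thus $e_0(t)\coloneqq F_\Sig(t,y_\sigma(t))-u_\sigma(t)$ satisfies $\|e_0(t)\|_U\le Cd\clN_1$. With $\tilde y$ and $\tilde u$ as in the proof of Theorem~\ref{T:main}, we have $\tilde u=F_\Sig^{[1]}\tilde y+e_0$ and $\dot{\tilde y}=(\clA_\sigma+BF_\Sig^{[1]})\tilde y+Be_0$. The claim follows from~\eqref{eq:local} and the first equality in~\eqref{eq:square}.
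\end{proof}

\subsection{Remarks}
Let $d_{\max}\coloneqq\max_i\|\clA_i-\clA_\sigma\|_{\clL(V,V')}$. Then $\beta\le d_{\max}$ and $\nu\le4d_{\max}^2$, so Corollary~\ref{C:fixed} gives $\clR_{\Sig,\sigma}\le C_T\min\{1,d_{\max}\}^2\clN^2$. This contains~\eqref{eq:old}, up to the value of the constants. In the same way, \eqref{eq:main2} and~\eqref{eq:main3} sharpen the upper bounds in~\cite[Cor.~4.5]{GKR} and~\cite[Thm.~3.4]{GKR}, with $\beta+\nu$ in place of the two maximal distances.

If $N=1$, the fluctuations vanish and Assumption~\ref{A:growth}(a) is not used. So the optimal feedback for the mean operator $\bar\clA$ has excess cost at most $C\beta^2\clN^2$ for small $\beta$, uniformly in $T$. The factor $\Lambda(T)$ comes from steering several different systems by one input.

Our estimates are informative for small $\delta$. They do not explain the robustness under large parameter variations observed numerically in~\cite[Sect.~5]{GKR}.

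\section{Comparison with other affine feedbacks}\label{S:opt}
We now ask whether another affine feedback could perform better, on average over the training parameters. Let Assumption~\ref{A:class} hold, and fix $T$, $g$, and $\Sig$. We contract the ensemble to its mean by setting
\[
\clA_{\eps,i}\coloneqq\bar\clA+\eps E_i\in\fkA,\qquad0<\eps\le1 .
\]
Let $F_\eps$ be the ensemble feedback for $(\clA_{\eps,i})_i$. Let $F_{\eps,i}$ and $F_0$ be the optimal feedbacks for $\clA_{\eps,i}$ and $\bar\clA$, respectively. Denote by $y^{\tau,z}$ the optimal state for $\bar\clA$ with $y^{\tau,z}(\tau)=z$, and put $y^0\coloneqq y^{0,y_\circ}$.

The competitors are the maps $G(t,z)=G^{[1]}(t)z+G^{[0]}(t)$, where $G^{[1]}\colon[0,T]\to\clL(H,U)$ is strongly measurable and bounded, and $G^{[0]}\in U_T$. Let $\overline\clR_\eps(G;\tau,z)$ be the mean over $i$ of the excess costs of $G$ for the systems $\clA_{\eps,i}$ on $[\tau,T]$, started from $z$. We call a family $(G_\eps)$ \emph{consistent} if
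\[
\sup_{\eps,t}\|G_\eps^{[1]}(t)\|_{\clL(H,U)}<\infty\quad\text{and}\quad\lim_{\eps\to0}\overline\clR_\eps(G_\eps;\tau,z)=0\quad\text{for all }(\tau,z)\in[0,T)\times H.
\]
Thus $G_\eps$ has to become optimal, at no particular rate, as the uncertainty disappears. No claim is made about laws tuned to one initial state.

\begin{theorem}\label{T:eff}
In the above setting, the family $(F_\eps)$ is consistent. For every $y_\circ\in H$, the functions $q_{\eps,i}\coloneqq(F_0-F_{\eps,i})(\cdot,y^0)$ are of order $\eps$ in $U_T$, and
\begin{equation}\label{eq:expansion}
\overline\clR_\eps(F_\eps;0,y_\circ)=\frac1{2N}\sum_{i=1}^N\|q_{\eps,i}\|_{U_T}^2+O(\eps^3).
\end{equation}
Every consistent family $(G_\eps)$ satisfies
\begin{equation}\label{eq:eff}
\liminf_{\eps\to0}\ \eps^{-2}\bigl(\overline\clR_\eps(G_\eps;0,y_\circ)-\overline\clR_\eps(F_\eps;0,y_\circ)\bigr)\ge0 .
\end{equation}
\end{theorem}
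\begin{proof}
We use Section~\ref{S:cost} with the choice~\eqref{eq:trivial}. Constants may now depend on $T$, $\Sig$, $g$, the initial data, and the bound for the gains. Corollary~\ref{C:fixed} and its proof, applied on $[\tau,T]$, show that $(F_\eps)$ is consistent and that $\overline\clR_\eps(F_\eps;\tau,z)=O(\eps^2)$.

\emph{Step 1: the feedbacks.} For small $\eps$, all $t$, and all $z$, we claim that
\begin{equation}\label{eq:three}
\begin{gathered}
\|(F_{\eps,i}-F_0)(t,z)\|_U\le C\eps(1+\|z\|_H),\\
\|(F_\eps-F_0)(t,z)\|_U+\Bigl\|\frac1N\sum_i(F_{\eps,i}-F_0)(t,z)\Bigr\|_U\le C\eps^2(1+\|z\|_H).
\end{gathered}
\end{equation}
The bounds for $F_{\eps,i}-F_0$ and $F_\eps-F_0$ are~\eqref{eq:Fdiff}, with $\bar\clA$ as the true operator. For the last term, let $(y_i,p_i)$ and $(y,p)$ be the optimal states and adjoint states for the single operators $\clA_{\eps,i}$ and $\bar\clA$, with data $(t,z)$. By Lemma~\ref{L:mean}, they differ by at most $C\eps(1+\|z\|_H)$ in $\clX$. Since $\sum_iE_i=0$, the pair $(\bar y-y,\bar p-p)$ solves~\eqref{eq:kkt} for $\bar\clA$, with zero initial and terminal data and with
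\[
f=\frac\eps N\sum_iE_i(y_i-y),\qquad h=\frac\eps N\sum_iE_i^*(p_i-p).
\]
Lemma~\ref{L:kkt} completes the proof of~\eqref{eq:three}. Letting $\|z\|_H\to\infty$, we obtain the same orders in $\eps$ for the linear parts.

From now on, let $y_i$ be the closed-loop state of $\clA_{\eps,i}$ under a feedback $G$, started from $(\tau,z)$, and put $e_i\coloneqq(G-F_{\eps,i})(\cdot,y_i)$. By~\eqref{eq:square}, \eqref{eq:local}, and Lemma~\ref{L:mean},
\begin{equation}\label{eq:ei}
\overline\clR_\eps(G;\tau,z)=\frac1{2N}\sum_i\|e_i\|_{L^2(\tau,T;U)}^2,\qquad
\|y_i-y^{\tau,z}\|_\clX\le C\overline\clR_\eps(G;\tau,z)^{1/2}+C\eps .
\end{equation}
For $G=F_\eps$ and $(\tau,z)=(0,y_\circ)$, we infer from~\eqref{eq:three} that $e_i=q_{\eps,i}+O(\eps^2)$. This proves~\eqref{eq:expansion}.

\emph{Step 2: convergence of the gains.} Let $(G_\eps)$ be consistent, and put $\Delta_\eps\coloneqq G_\eps-F_0$. We show that
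\begin{equation}\label{eq:strong}
\Delta_\eps^{[1]}\phi\to0\quad\text{in }U_T\quad\text{for every }\phi\in H_T .
\end{equation}
The gains are uniformly bounded, so the functions $\phi$ with this property form a closed subspace $\mathcal Z\subset H_T$. By~\eqref{eq:three} and~\eqref{eq:ei},
\[
\Delta_\eps(\cdot,y^{\tau,z})=e_1+(F_{\eps,1}-F_0)(\cdot,y_1)+\Delta_\eps^{[1]}(y^{\tau,z}-y_1)\to0\quad\text{in }L^2(\tau,T;U).
\]
Subtracting the same relation for $z=0$, we see that $1_{(\tau,\tau+r)}(y^{\tau,z}-y^{\tau,0})\in\mathcal Z$ for $0<r<T-\tau$. The function $y^{\tau,z}-y^{\tau,0}$ is continuous and equals $z$ at time $\tau$. Let $\psi\in H_T$ be orthogonal to $\mathcal Z$. Dividing the orthogonality relation by $r$ and letting $r\to0$, we obtain $\langle\psi(\tau),z\rangle=0$ for all $z$, at every Lebesgue point $\tau$ of $\psi$. So $\psi=0$, and~\eqref{eq:strong} follows.

\emph{Step 3: the lower bound.} Let $(\tau,z)=(0,y_\circ)$ and $G=G_\eps$. It suffices to consider sequences $\eps\to0$ along which $\overline\clR_\eps(G_\eps;0,y_\circ)=O(\eps^2)$. Then $y_i-y^0=O(\eps)$ in $\clX$, by~\eqref{eq:ei}. Define $\chi_i$ by
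\[
\dot\chi_i=(\bar\clA+BF_0^{[1]})\chi_i+(E_i-E_1)y^0,\qquad\chi_i(0)=0 .
\]
This function does not depend on $\eps$. The remainder $r_i\coloneqq\eps^{-1}(y_i-y_1)-\chi_i$ vanishes at time $0$ and solves
\[
\dot r_i=(\bar\clA+BG_\eps^{[1]})r_i+B\Delta_\eps^{[1]}\chi_i+E_i(y_i-y^0)-E_1(y_1-y^0).
\]
By~\eqref{eq:local} and~\eqref{eq:strong}, we have $r_i\to0$ in $\clX$. Hence $\Delta_\eps^{[1]}(y_i-y_1)=o(\eps)$ in $U_T$, and
\[
e_i=\Delta_\eps(\cdot,y_1)+\Delta_\eps^{[1]}(y_i-y_1)+(F_0-F_{\eps,i})(\cdot,y_i)=\Delta_\eps(\cdot,y_1)+q_{\eps,i}+o(\eps).
\]
The first term on the right does not depend on $i$, and the mean of the $q_{\eps,i}$ is $O(\eps^2)$ by~\eqref{eq:three}. Thus $e_i-\bar e=q_{\eps,i}+o(\eps)$, and
\[
\sum_i\|e_i\|_{U_T}^2\ge\sum_i\|e_i-\bar e\|_{U_T}^2=\sum_i\|q_{\eps,i}\|_{U_T}^2+o(\eps^2).
\]
Together with~\eqref{eq:expansion} and~\eqref{eq:ei}, this gives~\eqref{eq:eff}.
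\end{proof}

\section{Lower bounds and examples}\label{S:ex}
\subsection{Scalar equation}
Let $V=H=U=Y=Z=\bbR$, $\clA_\sigma=\sigma$, and $B=Q=1$. This example also satisfies the hypotheses of~\cite{GKR}. Given $\omega\in\bbR$, put $a\coloneqq\omega$ if $\omega\ge0$ and $a\coloneqq2\omega$ if $\omega<0$. Let $\kappa\coloneqq\sqrt{a^2+1}$ and $P\coloneqq\sqrt{a+\kappa}$. The true parameter is $\sigma=a$, and we consider the ensembles
\[
\Sig_1\coloneqq(a-\eps),\quad\text{with }\beta=\eps,\ \nu=0,\qquad
\Sig_2\coloneqq(a+\eps,a-\eps),\quad\text{with }\beta=0,\ \nu=\eps^2 .
\]
We take $y_\circ=1$ and $g=0$, except that $g=1$ for $\Sig_2$ when $\omega=0$.

\begin{theorem}\label{T:sharp}
There is $c>0$, depending only on $\omega$, with the following property. Let $T\ge1$ and $\Sig\in\{\Sig_1,\Sig_2\}$, and let $\eps>0$ be such that $\delta\le c$. Then Assumptions~\ref{A:class} and~\ref{A:growth} hold with the given $\omega$ and with constants depending only on $\omega$, and
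\[
\clR_{\Sig,\sigma}\ge c\,\delta^2\clN^2 .
\]
\end{theorem}
\begin{proof}
For small $c$ we have $\eps\le1$. For $\Sig_2$ we also have $\eps\le|\omega|$ if $\omega<0$, and $\eps T\le C\sqrt\delta\le\log2$ if $\omega\ge0$. So the assumptions hold in case (P) with $\theta=\lambda=1$, $\rho=M=|a|+2$, and $K=L=-(|a|+1)$.

Note that $1+aP^2=\kappa P^2$. For $g=0$ the optimal pair is $y_\sigma(s)=\rme^{-\kappa s}$, $p_\sigma=P^2y_\sigma$. In the exceptional case it is $y_\sigma=1$, $p_\sigma=0$. In both cases $y_\sigma,p_\sigma\ge0$. For $\eta=(1+T)^{-1/2}$ we also have $|y_\sigma(t)|+\gamma_w(t)\le C$.

Fix $t$, let $(y_i,p_i)_i$ solve~\eqref{eq:os} with $z=y_\sigma(t)$, and put
\[
e_0(t)\coloneqq F_\Sig(t,y_\sigma(t))-u_\sigma(t)=p_\sigma(t)-\bar p(t).
\]
Let $f,h$ be associated with $(\bar y,\bar p)$ by~\eqref{eq:fl}--\eqref{eq:fh}, as in the proof of Lemma~\ref{L:mean}. By~\eqref{eq:kkt}, the function $\phi\coloneqq\bar p-p_\sigma-P^2(\bar y-y_\sigma)$ solves $-\dot\phi=-\kappa\phi+P^2f+h$ with $\phi(T)=0$. Hence
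\[
-e_0(t)=\int_t^T\rme^{-\kappa(s-t)}(P^2f+h)\,\rmd s .
\]
Let $f_0,h_0$ be associated in the same way with $(y_\sigma,p_\sigma)$, and let $\ell(t)$ be this integral with $f_0,h_0$ in place of $f,h$. By linearity and Lemmas~\ref{L:fl} and~\ref{L:mean}, we have $\|w(f-f_0)\|_*+\|w(h-h_0)\|_*\le C\delta^2$. Since $\rme^{-\kappa(s-t)}/w(s)\le\rme^{-(s-t)/2}$, it follows that
\begin{equation}\label{eq:ell}
|e_0(t)+\ell(t)|\le C\delta^2 .
\end{equation}

For $\Sig_1$ we have $f_0=-\eps y_\sigma$ and $h_0=-\eps p_\sigma$. So, for $t\le\frac12$,
\[
|\ell(t)|=2\eps P^2\rme^{-\kappa t}\int_0^{T-t}\rme^{-2\kappa\tau}\,\rmd\tau\ge c\delta .
\]

For $\Sig_2$, the solution of~\eqref{eq:fl} for $(y_\sigma,p_\sigma)$ has $\xi_2=-\xi_1$ and $\pi_2=-\pi_1$, where
\[
\dot\xi_1=a\xi_1+\eps y_\sigma,\quad\xi_1(t)=0,\qquad-\dot\pi_1=a\pi_1+\eps p_\sigma+\xi_1,\quad\pi_1(T)=P^2\xi_1(T).
\]
Further, $f_0=\eps\xi_1$ and $h_0=\eps\pi_1$. We see that $\xi_1\ge0$ and $\pi_1(s)\ge\int_s^T\rme^{a(r-s)}\xi_1(r)\,\rmd r$. By Fubini's theorem,
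\[
\ell(t)\ge\eps\int_0^{T-t}\psi(\tau)\,\xi_1(t+\tau)\,\rmd\tau,\qquad\psi(\tau)\coloneqq\frac{\rme^{a\tau}-\rme^{-\kappa\tau}}{a+\kappa}.
\]
Here $\psi\ge0$, and $\psi(\tau)\ge c\,\rme^{a\tau}$ for $\tau\ge\frac14$. If $\omega\ne0$, then $\xi_1(t+\tau)=\eps\rme^{-\kappa t}\psi(\tau)$, so that
\[
\ell(t)\ge c\eps^2\int_{1/4}^{T-1/2}\rme^{2a\tau}\,\rmd\tau\ge c\eps^2\Lambda(T)=c\delta\qquad\text{for }t\le\tfrac12 .
\]
If $\omega=0$, then $\xi_1(t+\tau)=\eps\tau$, so that
\[
\ell(t)\ge c\eps^2\int_{1/4}^{T/2}\tau\,\rmd\tau\ge c\eps^2(1+T)^2=c\delta\qquad\text{for }t\le\tfrac T2 .
\]

We have $\clN^2=T+2$ in this last case and $\clN^2=1$ otherwise. By~\eqref{eq:ell}, for small $\delta$, we conclude in all cases that
\begin{equation}\label{eq:e0}
\|e_0\|_{U_T}^2\ge c\delta^2\clN^2 .
\end{equation}
With $e$ and $\tilde y$ as in the proof of Theorem~\ref{T:main}, we have $e-e_0=(F_\Sig^{[1]}-F_\sigma^{[1]})\tilde y$. Thus~\eqref{eq:Fdiff} and~\eqref{eq:ytilde} give $\|e_0\|_{U_T}^2\le C\|e\|_{U_T}^2=2C\clR_{\Sig,\sigma}$.
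\end{proof}

Consequently, in this example, for $T\ge1$ and small $\beta_0+\Lambda(T)\nu_0$, the worst case of $\clR_{\Sig,\sigma}/\clN^2$ over admissible ensembles with $\beta\le\beta_0$ and $\nu\le\nu_0$ is of exact order $(\beta_0+\Lambda(T)\nu_0)^2$.

\begin{remark}
Apply Theorem~\ref{T:eff} to this example, with $T\ge1$, $g=0$, and $\Sig=(a+1,a-1)$. Then $-q_{\eps,2}$ is the function $e_0$ for $\Sig_1$, which satisfies~\eqref{eq:e0}. So every consistent family of affine feedbacks has mean excess cost at least $c\eps^2$ for small $\eps$. In particular, for such families the excess cost cannot be bounded by a quantity that vanishes whenever $\sigma$ is a training parameter.
\end{remark}

For unstable systems, the smallness of $\Lambda(T)\nu$ in Theorem~\ref{T:main} cannot be replaced by that of $\nu$. Over long horizons, the excess cost grows at least linearly in $N$, however tightly the training parameters cluster around $\sigma$.

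\begin{theorem}\label{T:long}
In the scalar equation, let $B=Q=1$, $P=0$, $g=0$, $y_\circ=1$, and $\sigma>0$. If $\sigma_1,\dots,\sigma_N$ are positive and distinct, then
\[
\liminf_{T\to\infty}\clR_{\Sig,\sigma}\ge\frac12\sum_{i=1}^N\sigma_i-\sigma-\frac12 .
\]
\end{theorem}
\begin{proof}
The pair $(\bfA_\Sig,\bfB)$ is controllable. Hence $\bfPi_\Sig(s)$ converges, as $s\to\infty$, to the positive definite solution $\bfPi$ of the algebraic Riccati equation~\cite[Ch.~8]{Sontag}
\[
\bfPi\bfA_\Sig+\bfA_\Sig\bfPi-\bfPi\bfB\bfB^\top\bfPi+\tfrac1N\mathbf 1=0 .
\]
Multiplying by $\bfPi^{-1}$ and taking the trace, we get $b\coloneqq\bfB^\top\bfPi\bfB>2\sum_i\sigma_i$. Since $F_\Sig(t,z)=-\bfB^\top\bfPi_\Sig(T-t)\bfB z$, we have $u_{\Sig,\sigma}(t)\to-b\,\rme^{(\sigma-b)t}$ for each $t$ as $T\to\infty$. By Fatou's lemma,
\[
\liminf_{T\to\infty}\clJ(y_{\Sig,\sigma},u_{\Sig,\sigma})\ge\frac{b^2}2\int_0^\infty\rme^{-2bt}\,\rmd t=\frac b4 .
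\]
The optimal cost is at most its infinite-horizon value $\frac12(\sigma+\sqrt{\sigma^2+1})\le\sigma+\frac12$.
\end{proof}

\subsection{Parabolic and wave equations}
Let $\Omega$ be a bounded Lipschitz domain, $H=L^2(\Omega)$, $V=H^1(\Omega)$, and
\[
\langle\clA_\sigma y,\phi\rangle=-\int_\Omega\bigl(a_\sigma\nabla y\cdot\nabla\phi+(b_\sigma\cdot\nabla y)\phi+c_\sigma y\phi\bigr)\,\rmd x .
\]
Case (P) holds if the coefficients are in $L^\infty(\Omega)$, the $a_\sigma$ have a common positive lower bound, and $b_\sigma$, $c_\sigma$ are uniformly bounded. Then $\beta$ and $\nu$ are bounded by multiples of the bias and the variance of the coefficients in $L^\infty(\Omega)$. The diffusion coefficients may be discontinuous, in which case the domains of the operators in general depend on $\sigma$.

The damped wave equation $\ddot\vartheta=\Delta\vartheta-d_\sigma\dot\vartheta$, posed in $H=H_0^1(\Omega)\times L^2(\Omega)$ with a bounded control operator, falls under case (S) if $\|d_\sigma\|_{L^\infty(\Omega)}\le\rho$. If the $d_\sigma$ have a common positive lower bound, the semigroups are uniformly exponentially stable. Then Theorem~\ref{T:main} applies with $\omega<0$, and its estimates are uniform in $T$.

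Finally, consider $\ddot\vartheta=\sigma^2\Delta\vartheta$ in the same space, with $\sigma$ in a compact subset of $(0,\infty)$. The generators and their adjoints have a common domain. For $P=0$ and regular data, Theorem~\ref{T:hyp} gives $\clR_{\Sig,\sigma}\le\frac CN\sum_i|\sigma_i-\sigma|^2\,\clN_1^2$.

\end{document}
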